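\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CE}{\mathrm{C}}
\newcommand{\AS}{\mathrm{A}}
\newcommand{\GE}{\mathrm{G}}

\begin{document}

\title{A Sharp Threshold for Approximating Networks\\ Using Assortative Overlapping Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overlapping community model is assortative if its matrix of connections between communities is positive semidefinite. We determine how accurately such a model, with few communities, can reproduce all the edge probabilities of a network that is itself assortative. There is a sharp threshold at normalized error $\eps_*=(2-\sqrt2)/8$. For any larger error, $O(\log n)$ communities are enough for every network on $n$ nodes. For any smaller error, some random dot product graphs of dimension at most $\log n$ require more than $\exp((\log n)^{1/30})$ communities. Without the assortativity constraint, $O(\log n)$ communities are enough at every fixed accuracy. We also characterize the threshold for every continuous link function, and for models based on shared memberships alone. The lower bounds come from a one-sided invariance principle whose error is smaller than any power of the number of variables.
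\end{abstract}

\section{Introduction}

Overlapping community models explain the edges of a network by a small number of groups, to which nodes belong with nonnegative weights \citep{airoldi,ball}. The overlapping continuous community assignment model (OCCAM) of \citet{zlz} was designed to keep this interpretation while being as flexible as possible. It extends the degree-corrected block model \citep{karrer} and the colored edges model \citep{ball}, and it is closely tied to the random dot product model \citep{young}. Zhang et al.\ prove consistency for $K=O(\log n)$ communities, assuming that the connectivity matrix $B$ is positive definite. They list this assortativity condition among the limitations of the model. Later work showed that it is not needed for identifiability, and obtained sharp estimation rates when the model holds \citep{jin,mao,ke}.

Here we ask how flexible these models are. An assortative model clearly cannot describe a disassortative network, so the fair test is a network that is already assortative, but has too many communities to estimate or interpret. Can it be described by a few? One would expect the constraint on $B$ to be harmless in this situation, since the truth satisfies it.

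Existing results cover nonnegativity and semidefiniteness separately. By the lemma of \citet{jl}, the Gram matrix of $n$ unit vectors is entrywise close to a positive semidefinite matrix of rank $O(\log n)$; see \citet{alon} and \citet{udell}. If its entries are nonnegative, it is also close to a product of nonnegative factors of inner dimension $O(\log n)$. This follows from randomized protocols for inner products \citep{kremer} and their relation to approximate nonnegative rank \citep{kol}. For factorizations into positive semidefinite matrices, \citet{abbasi} obtain a logarithmic bound that depends on the traces of the factors. In the network literature, \citet{seshadhri} prove that low-dimensional dot product models cannot generate many triangles on nodes of low degree, and \citet{chanpuriya} represent sparse graphs using a logistic link with both attracting and repelling communities. None of these results determines what happens when nonnegativity and semidefiniteness are imposed together, as they are in OCCAM. We know of no earlier lower bound for this class that grows faster than $\log n$ at a fixed accuracy. Methods that bound the nonnegative rank alone, as in \citet{braun}, cannot give one.

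We show that the two constraints together are exponentially more expensive than either one, and we find the exact accuracy at which the cost appears. The reason is that a model with few communities behaves as if it also had to assign edge probabilities to nodes with \emph{negatively} correlated latent positions, although the network has no such pairs. Those probabilities must be nonnegative, and semidefiniteness then limits the fit on the pairs that do exist. Consequently a simple random projection attains the best possible worst-case error, and the error is the solution of a one-dimensional approximation problem.

The main tool is a transfer of nonnegative symmetric functions to Gaussian space. Symmetric statistics have Gaussian chaos limits \citep{dynkin}, and contractions of a Gaussian space induce positivity-preserving operators \citep{nelson}. The invariance principle of \citet{moo} makes comparisons of this kind quantitative, with polynomially small error. We need a much smaller error, because it is summed over all communities. We use the same replacement scheme, with a convex potential for which each replacement is almost exactly monotone. The potential tracks a function together with its derivatives, an idea that we take from work on pseudorandom generators \citep{kane,ost}.

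Section \ref{sec:model} defines the models and the error. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:main} states the main theorem and computes the threshold. Section \ref{sec:disc} discusses limitations. The proof of the theorem is in the Appendix.

\section{Overlapping community models and their approximation error}\label{sec:model}

\subsection{The models}

Under OCCAM, edges are independent, and their probabilities are the off-diagonal entries of
\begin{equation}\label{eq:occam}
W=\alpha_n\Theta ZBZ^T\Theta .
\end{equation}
Here $\alpha_n$ sets the density, $\Theta$ is a nonnegative diagonal matrix of degree parameters, the $n\times K$ membership matrix $Z$ has nonnegative rows of unit Euclidean norm, and $B$ is symmetric and nonnegative with unit diagonal. We absorb $\sqrt{\alpha_n}\,\Theta$ into $Z$. A model with $K$ communities is then a matrix $M=ZBZ^T$ with $Z\in[0,\infty)^{n\times K}$. We consider three nested classes.
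\begin{itemize}
\item[C] The colored edges model: $B=I$.
\item[A] The assortative model: $B$ is positive semidefinite.
\item[G] The general model: there is no further condition on $B$.
\end{itemize}
Requiring strict definiteness in class A would not change our results, since $B$ can be replaced by $(1-\delta)B+\delta I$. We do not require $M$ to have pure nodes, so our lower bounds apply to identifiable and unidentifiable models alike.

\subsection{Approximation error}

Let $\mathcal P_n$ be the set of $n\times n$ positive semidefinite matrices with nonnegative entries and unit diagonal. If $W$ is assortative with any number of communities, or is a random dot product model, then $P_{ij}=W_{ij}/\sqrt{W_{ii}W_{jj}}$ defines a member of $\mathcal P_n$ (we discard nodes with $W_{ii}=0$). Conversely, every $P\in\mathcal P_n$ is in class A with $K=n$.

A \emph{link} is a continuous function $\phi:[0,1]\to[0,1]$. For a class $\cM\in\{\CE,\AS,\GE\}$, define
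\begin{equation}\label{eq:error}
e_\cM(n,K;\phi)=\sup_{P\in\mathcal P_n}\ \inf_{M}\ \max_{i\ne j}\,|M_{ij}-\phi(P_{ij})|,
\end{equation}
where $M$ ranges over the models in $\cM$ with at most $K$ communities. Model \eqref{eq:occam} corresponds to the linear link $\phi(t)=t$. Each class is invariant under rescaling the nodes, so for this link \eqref{eq:error} is the worst error in an edge probability $W_{ij}$, in units of $\sqrt{W_{ii}W_{jj}}$. In particular, it does not depend on the density or on the degree parameters.

\section{A randomized algorithm for reducing the number of communities}\label{sec:alg}

The algorithm produces a model whose entries are close to $h(P_{ij})$, for a function $h$ on $[-1,1]$ that we call a \emph{profile}. Each class has its own set of profiles. Let $(\xi,\xi_t)$ be jointly Gaussian standard vectors in $\R^d$ with cross-covariance $tI$, and put
\begin{align*}
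\cS_\CE&=\Big\{h(t)=\sum_{k=1}^{k_0}\E\,\psi_k(\xi)\psi_k(\xi_t):\ d,k_0\ge1,\ \psi_k\ge0,\ \E\,\psi_k(\xi)^2<\infty\Big\},\\
\cS_\AS&=\Big\{h(t)=\sum_{j\ge0}c_jt^j:\ c_j\ge0,\ \sum_jc_j<\infty,\ h\ge0\text{ on }[-1,1]\Big\},\\
\cS_\GE&=\{h:\ h\text{ is continuous and nonnegative on }[-1,1]\}.
\end{align*}
Expanding in Hermite polynomials shows that $\cS_\CE\subset\cS_\AS\subset\cS_\GE$. The input is a matrix $P\in\mathcal P_n$, a nonzero profile $h\in\cS_\cM$ with $h(1)>0$, and integers $d$ and $N$.
\begin{enumerate}
\item Find unit vectors $x_1,\dots,x_n\in\R^n$ with $P_{ij}=\ip{x_i}{x_j}$.
\item Draw independent $d\times n$ matrices $\Gamma_1,\dots,\Gamma_N$ with independent standard normal entries.
\item For classes A and G, fix a finite $(1/d)$-net of the unit sphere in $\R^d$. Create one community $(a,s)$ for each $a\le N$ and each net point $s$, and set
\[
B_{(a,s),(a',s')}=\mathbf 1(a=a')\,h(\ip{s}{s'})/h(1).
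\]
Let $s_{ia}$ be a net point nearest to $\Gamma_ax_i/|\Gamma_ax_i|$. Give node $i$ weight $\sqrt{h(1)/N}$ in each community $(a,s_{ia})$, and weight zero elsewhere.
\item For class C, take $d$ from the representation of $h$. Create one community $(a,k)$ for each $a\le N$ and $k\le k_0$, and give node $i$ weight $N^{-1/2}\psi_k(\Gamma_ax_i)$ in it.
\end{enumerate}
The algorithm makes no use of the fact that $P_{ij}\ge0$. This is why its profiles must be nonnegative on all of $[-1,1]$, although only their values on $[0,1]$ affect the fit. The restriction looks like a defect of the method. The next section shows that it applies to every method.

\section{Asymptotic optimality}\label{sec:main}

\subsection{Main result}

Let
\[
d_\cM(\phi)=\inf_{h\in\cS_\cM}\ \max_{0\le t\le1}|h(t)-\phi(t)|.
\]
Note that $d_\GE(\phi)=0$ for every link.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\phi$ be a link, $\cM\in\{\CE,\AS,\GE\}$ and $\eps>0$.
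\begin{enumerate}
\item[(a)] If $\eps>d_\cM(\phi)$, there is a constant $C=C(\phi,\eps)$ such that $e_\cM(n,K;\phi)\le\eps$ for all $n\ge2$ and $K\ge C\log n$. The algorithm attains this error with probability at least $1-1/n$.
\item[(b)] If $\eps<d_\cM(\phi)$, there is a constant $c=c(\phi,\eps)>0$ such that, for all large $n$,
\[
e_\cM(n,K;\phi)\ge\eps\qquad\text{whenever}\qquad K\le\exp\big((\log n)^c\big).
\]
The bound holds for a single matrix $P\in\mathcal P_n$ of rank at most $\log n$.
\item[(c)] For the assortative model and the linear link,
\[
d_\AS(\phi)=\eps_*:=\frac{2-\sqrt2}{8},
\]
and (b) holds with $c=1/30$ for every $\eps<\eps_*$.
\end{enumerate}
\end{theorem}

Remark: If $K/\log n\to\infty$ and $\log K=(\log n)^{o(1)}$, the theorem gives $e_\cM(n,K;\phi)\to d_\cM(\phi)$. Throughout this range, which includes every power $(\log n)^p$ with $p>1$, extra communities do not reduce the limiting error. Parts (a) and (c) also give an exponential separation at a fixed accuracy. There are assortative networks that are described by $k=O(\log n)$ communities if $B$ may be indefinite, and need $\exp(\Omega(k^{1/30}))$ communities otherwise.

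Remark: We have $d_\AS(\phi)=0$ exactly when $\phi$ is the restriction of a member of $\cS_\AS$, as one sees by passing to a coefficientwise limit of approximating profiles. Classically, the continuous functions that preserve semidefiniteness when applied entrywise are the power series with nonnegative coefficients \citep{schoenberg,vasudeva}. Theorem \ref{thm:main} shows that asking for few communities adds precisely one condition: the series must stay nonnegative on $[-1,0]$. For example, the link $t^p$ with $p$ a positive integer has threshold zero if and only if $p$ is even.

\subsection{Example: the linear link}\label{sec:example}

Let $\phi(t)=t$ and $\gamma_0=1/\sqrt8$. Since $(8+4\sqrt2)\eps_*=1$, the profile $h_*(t)=8\eps_*(t+\gamma_0)^2\in\cS_\AS$ satisfies
\[
h_*(t)-t=\eps_*(8t^2-8t+1).
\]
The right side lies in $[-\eps_*,\eps_*]$ for $0\le t\le1$, so $d_\AS\le\eps_*$.

For the converse, extrapolate quadratically from $0,\frac12,1$ to $-\gamma_0$:
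\[
\Lambda(h)=(1+\gamma_0)(1+2\gamma_0)h(0)-4\gamma_0(1+\gamma_0)h(\tfrac12)+\gamma_0(1+2\gamma_0)h(1).
\]
Then $\Lambda(1)=1$, $\Lambda(t)=-\gamma_0$, and $\Lambda(t^j)\ge\Lambda(t^2)=\gamma_0^2$ for $j\ge2$. The absolute values of the three coefficients sum to $1+8\gamma_0+8\gamma_0^2=\gamma_0/\eps_*$. Hence any $h=\sum c_jt^j$ with $c_j\ge0$ that is within $\eps$ of $t$ on $[0,1]$ satisfies
\begin{equation}\label{eq:dual}
c_0-\gamma_0c_1+\gamma_0^2\sum_{j\ge2}c_j\ \le\ \Lambda(h)\ \le\ \gamma_0(\eps/\eps_*-1).
\end{equation}
If $h\in\cS_\AS$, the left side is at least $h(-\gamma_0)\ge0$. Thus $d_\AS=\eps_*$.

The colored edges model has a strictly larger threshold. Suppose $h\in\cS_\CE$ is within $\eps$ of $t$. Then $c_0\le\eps$, $h(1)\le1+\eps$, and
\[
c_1\ge4h(\tfrac12)-3h(0)-h(1)\ge1-8\eps .
\]
Also $c_0=\sum_k(\E\psi_k)^2$, $c_1=\sum_k|\E\,\xi\psi_k(\xi)|^2$ and $h(1)=\sum_k\|\psi_k\|_2^2$. A standard normal variable $g$ satisfies $g\le1+(g-1)_+$ and $\|(g-1)_+\|_2<0.275$. Since $\psi_k\ge0$, this gives $|\E\,\xi\psi_k|\le\E\psi_k+0.275\|\psi_k\|_2$, and so
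\[
\sqrt{c_1}\le\sqrt{c_0}+0.275\sqrt{h(1)}.
\]
These inequalities are inconsistent for $\eps\le0.083$. In the other direction, an exponential $\psi$ gives the profile $0.13\,(113/13)^t$, whose difference from $t$ lies in $[-0.125,0.13]$.

For comparison, a degree-corrected block model with $(K+1)^2\le n$ has worst-case error $1/2$. A constant matrix attains this value. For the lower bound, take $K+1$ groups of at least $K+1$ nodes, with $P_{ij}=1$ inside groups and $0$ across them. By the pigeonhole principle, there are nodes $i\ne i'$ in one group and $j\ne j'$ in another, all in the same block. Then $M_{ii'}M_{jj'}=M_{ij}M_{i'j'}$, which forces an error of at least $1/2$. Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Limiting worst-case error for the linear link with $K=(\log n)^p$, for any fixed $p>1$.}\label{tab}
\medskip
\begin{tabular}{ll}\hline
Model & Limiting error\\\hline
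Degree-corrected block model & $1/2$\\
Colored edges ($B=I$) & $d_\CE\in[0.083,0.13]$\\
Assortative overlapping communities & $(2-\sqrt2)/8=0.0732\ldots$\\
General overlapping communities & $0$\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The results measure what each feature of OCCAM contributes to its flexibility. Overlap brings the largest gain. Connections between communities bring a further gain, which shared memberships cannot match with any polylogarithmic number of communities. The remaining error is due entirely to assortativity. It is an approximation error, so it applies to every estimator with values in class A, however much data is available. It also follows that an accurate small model may need an indefinite $B$ even when the network has no disassortative structure at all.

The uniform error criterion matters. The obstruction involves strongly connected pairs, which are a small fraction of all pairs, and it disappears under mean squared error over all pairs. Indeed, the best rank $k$ approximation of $P$ has mean squared error at most $1/k$. Averaging $P$ over the cells of a fine partition of that embedding gives an accurate block model, which is still nonnegative and positive semidefinite. Mean squared error is, however, a weak criterion for networks with many small communities, where even the empty model does well.

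Our results are asymptotic, and the constants are not of practical size. The threshold is exact, but we have not determined the number of communities needed below it. The networks in our proof have exact representations with $\exp(O(\sqrt{\log n}))$ communities, so a lower bound of the form $n^c$ would require a different construction. We also do not have a closed form for $d_\CE$ under the linear link.

\section{Appendix}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $\delta>0$ and $h\in\cS_\cM$ with $|h-\phi|\le\eps-2\delta$ on $[0,1]$. We may assume $h(1)>0$, because a small positive constant can be added to any profile. In class C we may assume that the $\psi_k$ are bounded, because truncating them at a high level changes $h$ by a uniformly small amount.

In class A, the matrix $B$ of step 3 is nonnegative, and it is positive semidefinite by the Schur product theorem. In class G it is nonnegative. In both cases
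\[
M_{ij}=\frac1N\sum_{a=1}^Nh(\ip{s_{ia}}{s_{ja}}).
\]
The variable $\ip{\Gamma_ax_i}{\Gamma_ax_j}/d$ has mean $P_{ij}$ and variance at most $2/d$, also when $i=j$. Hence $\ip{s_{ia}}{s_{ja}}-P_{ij}\to0$ in probability as $d\to\infty$, uniformly in $P_{ij}$. By uniform continuity we can fix $d=d(h,\delta)$ so that $|\E M_{ij}-h(P_{ij})|\le\delta$. In class C, $\E M_{ij}=h(P_{ij})$ exactly.

In each class, $M_{ij}$ is an average of $N$ independent bounded variables. For $N=\lceil C(h,\delta)\log n\rceil$, Hoeffding's inequality and a union bound give $\max_{i,j}|M_{ij}-\E M_{ij}|\le\delta$ with probability at least $1-1/n$. The number of communities is a constant multiple of $N$.
\end{proof}

\subsection{Proof of the lower bound}

{\bf Proof outline:} We first construct a convex potential with a slowly varying Hessian (Lemma \ref{lem:potential}). We use it to show that nonnegative symmetric functions remain almost nonnegative when transferred to Gaussian space (Lemma \ref{lem:transfer}). We then exhibit a network for which the memberships of any approximating model give such functions. Transferring them produces a profile in $\cS_\cM$ that is nearly as accurate as the model.

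We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for $L^p$ norms under the uniform or standard Gaussian measure, and $y_\pm=\max(\pm y,0)$. On a discrete cube, $\chi_S$ is the product of the coordinates in $S$, and $\hat y(S)=\E\,y\chi_S$. We use two standard forms of hypercontractivity \citep[Chapters 9--11]{odonnell}.
\begin{itemize}
\item[H1] For any function $y$ on a cube and $0\le\tau\le1$, $\ \sum_S\tau^{2|S|}\hat y(S)^2\le\|y\|_{1+\tau^2}^2$.
\item[H2] If $V$ is a polynomial of degree at most $q$ in independent uniform signs, or in independent standard normal variables, then $\|V\|_p\le(p-1)^{q/2}\|V\|_2$ for $p\ge2$.
\end{itemize}
Inequality H2 extends to polynomials with values in a Euclidean space, by the triangle inequality in $L^{p/2}$ applied to the sum of the squared coordinates.

Let $e$ be a unit vector in a Euclidean space, and let $\lambda\ge1$. Define $F(0)=0$ and
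\begin{equation}\label{eq:F}
F(w)=|w|^2\,\kappa\Big(\frac{\ip we}{|w|}\Big),\qquad
\kappa(r)=\begin{cases}\exp(-\lambda r),&r\ge0,\\ 1-\lambda r+\lambda^2r^2/2,&r<0.\end{cases}
\end{equation}
Thus $F(w)/|w|^2$ is exponentially small when $w$ is well aligned with $e$, and is at least one when $\ip we<0$. Let $H_w$ be the Hessian of $F$ at $w\ne0$, put $H_0=0$, and let
\[
\cD_w(v)=F(w+v)-F(w)-\ip{\nabla F(w)}{v}.
\]

\begin{lemma}\label{lem:potential}
The function $F$ is convex and continuously differentiable. There are absolute constants $C,b_0>0$ such that $\|H_w\|\le C\lambda^2$ and $0\le\cD_w(v)\le C\lambda^2|v|^2$ for all $w,v$, and such that the following holds. If $0<\delta<1$ and $|v|\le b_0\delta\lambda^{-4}|w|$, then
\begin{align}
\cD_w(v)&\le\tfrac{1+\delta}2\ip{H_wv}{v},\label{eq:up}\\
\cD_w(\Delta)&\ge\ip{H_wv}{\Delta}-\tfrac{1+\delta}2\ip{H_wv}{v}\qquad\text{for every }\Delta.\label{eq:low}
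\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Since $\kappa$ is $C^2$, the function $F$ is $C^2$ away from zero. By homogeneity it is $C^1$ at zero. Fix $w\ne0$ and let $r=\ip we/|w|$. Write $v=aw/|w|+v_\perp$ with $v_\perp$ orthogonal to $w$, and put $b=\ip{e}{v_\perp}$. Differentiating twice,
\[
\ip{H_wv}{v}=(2\kappa-r\kappa')|v_\perp|^2+2\kappa a^2+2\kappa'ab+\kappa''b^2 .
\]
This equals
\[
\begin{cases}
\exp(-\lambda r)\big[(2+\lambda r)|v_\perp|^2+a^2+(a-\lambda b)^2\big],&r\ge0,\\[2pt]
(2-\lambda r)|v_\perp|^2+a^2+\big((1-\lambda r)a-\lambda b\big)^2,&r<0.
\end{cases}
\]
With $\omega(w)=\exp(-\lambda r_+)\le1$, we therefore have
\begin{equation}\label{eq:hess}
\omega(w)I\preceq H_w\preceq C\lambda^2\omega(w)I .
\end{equation}
This proves convexity and the two global bounds.

For \eqref{eq:up} and \eqref{eq:low} we may assume $v\ne0$, and so $w\ne0$. The $j$th derivative of $r$ with respect to $w$ has norm $O(|w|^{-j})$ for $j\le3$. Hence the third derivative of $F$ has norm at most $C\lambda^3\omega(w)/|w|$ on each side of the hyperplane $r=0$. The Hessian is continuous across that hyperplane. On the ball $|w'-w|\le|w|/(2\lambda)$, both $|w'|$ and $\omega(w')$ vary by at most a constant factor, so
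\[
\|H_{w'}-H_w\|\le C\lambda^3\omega(w)\,|w'-w|/|w| .
\]
By \eqref{eq:hess}, there is an absolute $b_1>0$ such that $(1+\delta)^{-1}H_w\preceq H_{w'}\preceq(1+\delta)H_w$ when $|w'-w|\le b_1\delta\lambda^{-3}|w|$. Write $|\Delta|_H^2=\ip{H_w\Delta}{\Delta}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{|\Delta|_H^2}{2(1+\delta)}\le\cD_w(\Delta)\le\frac{1+\delta}{2}|\Delta|_H^2
\qquad\text{for }|\Delta|\le b_1\delta\lambda^{-3}|w| .
\end{equation}
This contains \eqref{eq:up}.

By \eqref{eq:hess}, the ellipsoid $\{|\Delta|_H\le4|v|_H\}$ lies in a ball of radius $C\lambda|v|$. If $b_0$ is small enough, \eqref{eq:taylor} holds on it. On this ellipsoid the concave function $J(\Delta)=\ip{H_wv}{\Delta}-\cD_w(\Delta)$ satisfies
\[
J(\Delta)\le|v|_H|\Delta|_H-\frac{|\Delta|_H^2}{2(1+\delta)}\le\frac{1+\delta}2|v|_H^2 .
\]
The middle expression is nonpositive on the boundary of the ellipsoid. Since $J(0)=0$, concavity gives $J\le0$ outside it. This proves \eqref{eq:low}.
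\end{proof}

The point of \eqref{eq:low} is that $\Delta$ may be arbitrarily large. Only its low-degree part will need to be small.

Let $\Omega=\{-1,1\}^D$. We call a point of $\Omega$ a \emph{block}, and we call a function on $\Omega^R$ \emph{symmetric} if it is invariant under permutations of its $R$ blocks. Let $\mathsf E$ send a function on $\Omega$ to its mean, and let $\Pi$ be the orthogonal projection onto the span of the $\chi_S$ with $1\le|S|\le q$. A \emph{$(q,\rho)$-transfer} is a linear map $\mathsf L$ from $L^2(\Omega)$ to the mean zero polynomials of degree at most $q$ in finitely many independent standard normal variables, such that $\mathsf L=\mathsf L\Pi$ and $\|\mathsf Ly\|_2\le\rho\|y\|_2$. Define
\begin{equation}\label{eq:T}
T=(\mathsf E+\mathsf L)^{\otimes(R-m)}\otimes\mathsf E^{\otimes m}.
\end{equation}
This operator replaces each of the first $R-m$ blocks by its own Gaussian variables, and averages over the last $m$ blocks. Each factor is a contraction in $L^2$.

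\begin{lemma}\label{lem:transfer}
Fix an integer $q\ge1$ and $0<\rho<1$. Let $\lambda\ge\lambda_0(q,\rho)$ be an integer, let $m=\lambda^{2q+10}$, and let $m<R\le m^2$. Then for every $D$, every $(q,\rho)$-transfer, and every symmetric $z:\Omega^R\to[0,\infty)$,
\[
\|(Tz)_-\|_2\le\exp(-\lambda/8)\,\|z\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Assume $0\le z\le1$. We use the potential \eqref{eq:F} on the Euclidean space $\mathcal H=L^2(\Omega^m)$, with $e$ the constant function $1$. Let
\[
\sigma=\lambda^{-q/2},\qquad \mathsf N=(\mathsf E+\sigma\Pi)^{\otimes m}.
\]
The operator $\mathsf N$ is a contraction on $\mathcal H$, and $\ip{\mathsf Ny}{e}=\E y$.

For $0\le i\le R-m$, let $z_i$ be obtained from $z$ by applying $\mathsf E+\mathsf L$ in the first $i$ blocks. Then $\|z_i\|_2\le1$. Regard $z_i$ as a random element of $\mathcal H$, by drawing its first $R-m$ arguments at random and leaving the last $m$ free. Put
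\[
\Phi_i=\E\,F(\mathsf Nz_i).
\]
If $\ip we<0$, then $F(w)\ge|w|^2\ge\ip we^2$. Therefore
\begin{equation}\label{eq:end}
\|(Tz)_-\|_2^2\le\Phi_{R-m}.
\end{equation}

We first bound $\Phi_0$. Let $y\in\mathcal H$ take values in $[0,1]$, and let $p=\E y$ and $w=\mathsf Ny$. The operator $\mathsf N$ multiplies $\chi_S$ by a number between $0$ and $\lambda^{-|S|/2}$. By H1,
\[
|w|\le\|y\|_{1+1/\lambda}\le p^{1/(1+1/\lambda)}\le p^{1-1/\lambda}.
\]
If $p\ge\exp(-\lambda)$, then $\ip we/|w|\ge p^{1/\lambda}\ge1/3$, and so $F(w)\le\exp(-\lambda/3)$. Otherwise $F(w)\le|w|^2\le\exp(2-2\lambda)$. For $\lambda\ge2$ we obtain
\begin{equation}\label{eq:start}
\Phi_0\le\exp(-\lambda/3).
\end{equation}

Next we compare $\Phi_i$ with $\Phi_{i-1}$. Condition on the first $R-m$ arguments other than the $i$th. What remains of $z_{i-1}$ is a function $Y$ of the $i$th block $u$ and the last $m$ blocks. It is symmetric in these $m+1$ blocks, because no operator has acted on them. Define
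\[
w=\E_u\,\mathsf NY(u,\cdot),\qquad\Delta(u)=\mathsf NY(u,\cdot)-w,\qquad V=\Pi\Delta,\qquad V'=\mathsf L\Delta=\mathsf LV,
\]
where $\Pi$ and $\mathsf L$ act in the variable $u$. Then $\mathsf Nz_{i-1}=w+\Delta$ and $\mathsf Nz_i=w+V'$. The $\mathcal H$-valued variables $\Delta$, $V$ and $V'$ have mean zero. Both $|w|$ and $\|\Delta\|_2$ are at most $\|Y\|_2$. Choose $\delta=\delta(\rho)\in(0,1)$ with $(1+\delta)\rho^2\le1-\delta$, and let $\beta=b_0\delta\lambda^{-4}$.

\begin{claim}\label{claim}
For $U=V$ and for $U=V'$,
\[
\E\big[|U|^2\,\mathbf 1(|U|>\beta|w|)\big]\le2\exp(-2\lambda)\|Y\|_2^2 .
\]
\end{claim}

\begin{proof}[Proof of Claim \ref{claim}]
Fix a set of $b$ blocks among the $m+1$. Let $y_b$ be the sum of $\hat Y(S)^2$ over the sets $S$ that meet exactly these blocks, each in at most $q$ coordinates. By symmetry, $y_b$ depends only on $b$. Parseval's identity gives
\[
|w|^2=\sum_{b=0}^m\binom mb\sigma^{2b}y_b,\qquad
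\|V\|_2^2=\sum_{b=1}^{m+1}\binom m{b-1}\sigma^{2b-2}y_b .
\]
For $1\le b\le\lambda$, the ratio of the second coefficient of $y_b$ to the first is
\[
\frac{b}{\sigma^2(m-b+1)}\le2\lambda^{-q-9}.
\]
The terms with $b>\lambda$ contribute at most $\sigma^{2\lambda}\|Y\|_2^2$ to $\|V\|_2^2$. Hence, for large $\lambda$,
\[
\|U\|_2^2\le\|V\|_2^2\le2\lambda^{-q-9}|w|^2+\exp(-2\lambda)\|Y\|_2^2 .
\]
If the second term is at least the first, the claim follows. Otherwise $w\ne0$ and $\|U\|_2^2\le4\lambda^{-q-9}|w|^2$. Since $U$ has degree at most $q$, H2 gives
\[
\|U\|_{2\lambda+2}^2\le4\cdot3^q\lambda^{-9}|w|^2\le(\beta|w|/3)^2
\]
for large $\lambda$. The expectation in the claim is then at most
\[
(\beta|w|)^{-2\lambda}\,\E|U|^{2\lambda+2}\le3^{-2\lambda}\beta^2|w|^2\le\exp(-2\lambda)\|Y\|_2^2 .\qedhere
\]
\end{proof}

Write $H=H_w$ and $\nu=\E\ip{HV}{V}\ge0$. The operator $H$ does not depend on $u$, so it commutes with $\Pi$ and $\mathsf L$. Thus
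\[
\E\ip{HV}{\Delta}=\nu,\qquad\E\ip{HV'}{V'}=\|\mathsf LH^{1/2}V\|_2^2\le\rho^2\nu .
\]
Apply \eqref{eq:low} with $v=V$ where $|V|\le\beta|w|$, and use $\cD_w\ge0$ elsewhere. By Claim \ref{claim} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\,\cD_w(\Delta)&\ge\nu-\tfrac{1+\delta}2\nu-\|H\|\,\E\big[|V||\Delta|\,\mathbf 1(|V|>\beta|w|)\big]\\
&\ge\tfrac{1-\delta}2\nu-C\lambda^2\exp(-\lambda)\|Y\|_2^2 .
\end{align*}
Similarly, apply \eqref{eq:up} where $|V'|\le\beta|w|$, and the global bound on $\cD_w$ elsewhere:
\[
\E\,\cD_w(V')\le\tfrac{1+\delta}2\rho^2\nu+C\lambda^2\exp(-2\lambda)\|Y\|_2^2 .
\]
The linear terms in $\cD_w$ have mean zero. By the choice of $\delta$,
\[
\E F(w+V')\le\E F(w+\Delta)+C\lambda^2\exp(-\lambda)\|Y\|_2^2 .
\]
The average of $\|Y\|_2^2$ over the conditioning is $\|z_{i-1}\|_2^2\le1$. Hence $\Phi_i\le\Phi_{i-1}+C\lambda^2\exp(-\lambda)$. Together with \eqref{eq:end} and \eqref{eq:start}, this gives
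\[
\|(Tz)_-\|_2^2\le\exp(-\lambda/3)+CR\lambda^2\exp(-\lambda).
\]
Since $R\le\lambda^{4q+20}$, the right side is at most $\exp(-\lambda/4)$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Only classes C and A need to be considered, and we may assume $\eps\le1$. Fix an even integer $q\ge2$ and $0<\gamma<1$, to be chosen at the end. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $t$ and in the approximating model. Set
\[
\lambda=\big\lfloor(\log n)^{1/(4q+21)}\big\rfloor,\qquad\ell=\lceil\log\lambda\rceil,\qquad m=\lambda^{2q+10},\qquad R=\ell m,\qquad D=\ell R .
\]
Then $D^2=o(\log n)$. Assume $K\le\exp((\log n)^{1/(4q+22)})$, so that $K\exp(-\lambda/8)=o(1)$.

\medskip\noindent\emph{The network.} For $x=(u_1,\dots,u_R)$ and $y=(v_1,\dots,v_R)$ in $\Omega^R$, define
\begin{gather*}
X(x)=\frac1{D\sqrt R}\sum_{i=1}^Ru_iu_i^T,\qquad
Q(x,y)=\operatorname{tr}X(x)X(y)=\frac1{RD^2}\sum_{i,j}\ip{u_i}{v_j}^2,\\
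P(x,y)=\frac{Q(x,y)}{\sqrt{Q(x,x)Q(y,y)}} .
\end{gather*}
Call each distinct matrix $X(x)$ a \emph{type}. For large $n$ there are at most $2^{RD}\le\sqrt n$ types. Distribute the $n$ nodes evenly among them, so that each type has at least $K+2$ nodes. The resulting matrix $P$ belongs to $\mathcal P_n$ and has rank at most $D^2\le\log n$. In the language of \eqref{eq:occam}, the communities are the points of $\Omega$ up to sign, with $B_{uv}=\ip uv^2/D^2$, and each node belongs to at most $R$ of them.

For $0\le t\le1$, let $\E_t$ denote expectation when the $RD$ coordinate pairs of $(x,y)$ are independent pairs of uniform signs with correlation $\sqrt t$. Then $\E_t|\ip{u_i}{v_i}^2/D^2-t|\le2/\sqrt D$. The terms of $Q(x,y)$ with $i\ne j$ are nonnegative and have total mean $(R-1)/D\le1/\ell$. For the same reason, $Q(x,x)\ge1$ and $\E Q(x,x)\le1+1/\ell$. Finally,
\[
0\le Q(x,y)-P(x,y)\le\tfrac12\big(Q(x,x)+Q(y,y)\big)-1 .
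\]
Hence $\E_t|P(x,y)-t|\le2/\sqrt D+2/\ell$, and by uniform continuity of $\phi$,
\begin{equation}\label{eq:conc}
\E_t\,\phi(P(x,y))=\phi(t)+o(1).
\end{equation}

\medskip\noindent\emph{Reduction to types.} Suppose a model $M=ZBZ^T$ in $\cM$ with $K$ communities satisfies $|M_{ij}-\phi(P_{ij})|\le\eps$ for all $i\ne j$. Radon's theorem states that any $K+2$ points of $\R^K$ can be split into two disjoint sets whose convex hulls meet. For each type, apply it to $K+2$ rows of $Z$ of that type, and choose a common point. This defines a nonnegative row vector $z(x)$ that depends only on $X(x)$.

For all $x$ and $y$, the number $M(x,y)=z(x)Bz(y)^T$ is a convex combination of off-diagonal entries of $M$ between nodes of the two types. When the types coincide, this follows by using the two disjoint representations of $z(x)$. Therefore
\begin{equation}\label{eq:types}
|M(x,y)-\phi(P(x,y))|\le\eps\qquad\text{for all }x,y\in\Omega^R .
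\end{equation}
Put $a(y)=z(y)B$, so that $M(x,y)=\sum_kz_k(x)a_k(y)$. The functions $z_k$ and $a_k$ are nonnegative and symmetric. Since $M(x,y)\le2$ for all $x,y$, we have $\|z_k\|_\infty\|a_k\|_\infty\le2$. In class C, $a_k=z_k$.

Index the characters of $\Omega^R$ by $S=(S_1,\dots,S_R)$, let $|S|=\sum_i|S_i|$, and put
\[
c_S=\sum_k\hat z_k(S)\hat a_k(S)=\hat z(S)B\hat z(S)^T .
\]
Because $B$ is positive semidefinite, $c_S\ge0$. Also $\sum_Sc_S=\E M(x,x)\le2$. Since $X(x)$ is unchanged by $u_i\mapsto-u_i$, we have $\hat z(S)=0$ unless every $|S_i|$ is even. By \eqref{eq:conc} and \eqref{eq:types}, the polynomial
\[
h_n(t)=\sum_Sc_S\,t^{|S|/2}=\E_tM(x,y)
\]
satisfies
\begin{equation}\label{eq:hn}
|h_n(t)-\phi(t)|\le\eps+o(1),\qquad0\le t\le1 .
\end{equation}

\medskip\noindent\emph{Transfer to Gaussian space.} Let $\rho=\sqrt\gamma$. Assign to each character of $\Omega$ of degree $2j$, $1\le j\le q/2$, its own set of $j$ independent standard normal variables. Let $\mathsf L$ send that character to $\rho^j$ times their product, and send all other characters to zero. This is a $(q,\rho)$-transfer. Let $T$ be given by \eqref{eq:T}.

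Call $S$ \emph{retained} if every $|S_i|$ is even and at most $q$, and $S_i$ is empty for $i>R-m$. The operator $T$ sends the retained characters to distinct multilinear monomials of degree $|S|/2$, multiplied by $\rho^{|S|/2}$. It sends the other characters to zero. Hence, for all $-1\le t\le1$,
\[
\tilde h(t):=\sum_{S\text{ retained}}c_S\,(\gamma t)^{|S|/2}=\sum_{k=1}^K\E\,(Tz_k)(\xi)\,(Ta_k)(\xi_t).
\]
Define
\[
h^+(t)=\sum_{k=1}^K\E\,(Tz_k)_+(\xi)\,(Ta_k)_+(\xi_t)\ \ge0 .
\]
By Lemma \ref{lem:transfer}, the Cauchy--Schwarz inequality, and the fact that $T$ is a contraction,
\begin{equation}\label{eq:plus}
\max_{-1\le t\le1}|\tilde h(t)-h^+(t)|\le4K\exp(-\lambda/8)=o(1).
\end{equation}
In class C we have $h^+\in\cS_\CE$. In class A, the polynomial $\tilde h+4K\exp(-\lambda/8)$ has nonnegative coefficients and is nonnegative on $[-1,1]$, so it belongs to $\cS_\AS$. In both cases, $\tilde h$ is within $o(1)$ of a member of $\cS_\cM$.

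It remains to compare $\tilde h$ with $h_n$. If $|S|\le q$ and $c_S\ne0$, then $S$ meets at most $q/2$ blocks, and it is retained unless one of them is among the last $m$. The weights $c_S$ are invariant under permutations of the blocks. Hence
\begin{equation}\label{eq:dropped}
\sum_{|S|\le q,\ S\text{ not retained}}c_S\ \le\ 2\cdot\frac q2\cdot\frac mR=\frac q\ell=o(1).
\end{equation}
The sets with $|S|>q$ contribute at most $2\gamma^{q/2}$ to $h_n(\gamma t)$ for $0\le t\le1$. Thus $|\tilde h(t)-h_n(\gamma t)|\le2\gamma^{q/2}+o(1)$ on $[0,1]$. With \eqref{eq:hn} and \eqref{eq:plus}, this gives
\[
d_\cM(\phi)\le\eps+\max_{0\le t\le1}|\phi(\gamma t)-\phi(t)|+2\gamma^{q/2}+o(1).
\]
If $\eps<d_\cM(\phi)$, choose $\gamma$ close to one and then $q$ large. The inequality then fails for all large $n$, so no such model exists. This proves (b), with $c=1/(4q+22)$.

For (c), the identity $d_\AS=\eps_*$ was proved in Section \ref{sec:example}. Take $q=2$ and $\gamma=\gamma_0$, and write $h_n(t)=\sum_jc_jt^j$. By \eqref{eq:plus} and \eqref{eq:dropped},
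\[
-o(1)\le\tilde h(-1)\le c_0-\gamma_0c_1+\gamma_0^2\sum_{j\ge2}c_j+o(1).
\]
By \eqref{eq:hn} and \eqref{eq:dual}, the right side is at most $\gamma_0(\eps/\eps_*-1)+o(1)$. This is impossible for $\eps<\eps_*$ and large $n$. Since $4q+22=30$, the proof is complete.
\end{proof}

\end{document}
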